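# Exact Reformulations of Nearly Optimal Size for Spatially Robust Radiotherapy Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protecting a radiotherapy plan against spatially dependent errors in radiosensitivity imposes a homogeneity condition on every pair of tumor voxels. For a tumor of $N$ voxels, Goldberg, Langer and Shtern expressed these conditions exactly by $2N(N-1)$ linear inequalities. We show that $O(NL)$ inequalities and $O(N)$ auxiliary variables suffice when the tumor is $L$ voxels across and distance is measured by the chessboard, city-block or a similar norm. For a solid tumor this is $O(N^{4/3})$. The exponent is optimal: for every norm and every $\varepsilon>0$, some instances need order $NL^{1-\varepsilon}$ inequalities in any exact linear formulation. For solid tumors with Euclidean distance we obtain size $O(N^{59/30})$. If the spatial bound is constant beyond a fixed distance, as it is in the model fitted to patient data, size $O(N\log L)$ suffices for every norm.

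**Keywords:** Radiotherapy planning; robust optimization; extended formulations; nonnegative rank.

## 1 Introduction

A radiotherapy plan should deliver a high and nearly uniform effective dose to the tumor. The effective dose at a voxel is the physical dose multiplied by the local radiosensitivity, which imaging determines only roughly. Goldberg, Langer and Shtern (2025) model this uncertainty by a set in which each radiosensitivity is close to its estimate and nearby voxels have similar values. Their Theorem 6 converts the resulting robust problem into a linear program with two homogeneity inequalities for each ordered pair of voxels. For their brain instance this is about two billion inequalities, which they handle by row generation.

Goldberg, Poss and Shtern (2025) extend the approach to uncertainty sets defined by weighted graphs and to constraints with more general sign patterns. Their reformulations treat each uncertain constraint separately, so the homogeneity conditions still take quadratically many rows. To our knowledge, no subquadratic exact formulation has been given.

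Auxiliary variables allow many conditions to share the same rows. Our constructions borrow sorted prefixes and dyadic intervals from range searching (Bentley, 1980). They also use the coordinatewise treatment of squared distances found in distance transforms (Felzenszwalb and Huttenlocher, 2012) and in transport problems on grids (Auricchio et al., 2018). The additional difficulty here is that each coefficient combines an arbitrary function of the distance with arbitrary data at both voxels.

The limits of auxiliary variables are governed by nonnegative rank (Yannakakis, 1991). The closest setting we know of is that of Aprile et al. (2017). For stable set polytopes of $n$-vertex bipartite graphs, which also have two variables per inequality, they prove an upper bound $O(n^2/\log n)$ and a worst-case lower bound $\Omega(n\log n)$. We need a much stronger bound, for a translation-invariant system. It must also hold for many copies at once, which is not automatic because formulation size need not add over products (Liu, 2026). Our argument adapts the lifting method of Göös et al. (2016) and Kothari, Meka and Raghavendra (2017).

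Our contribution is to determine the worst-case size of an exact formulation for the standard digital distances, up to a factor $L^{\varepsilon}$, and to break the quadratic bound for Euclidean distance. Section 2 states the model. Section 3 develops the formulations. Section 4 gives the lower bound, whose combinatorial part is proved in Appendix A.

## 2 The Robust Planning Model

### 2.1 Spatially Bound Uncertainty

Write $[n]=\{1,\dots,n\}$. The tumor is a set $T\subseteq[L]^3$ of $N$ voxels, where $L\ge2$. We call it *solid* if $N=\Theta(L^3)$. Given an estimate $\hat\phi$ and a radius $\delta$, the uncertainty set is
$$\mathcal U=\{\phi\in[0,1]^T:\ |\phi_v-\hat\phi_v|\le\delta,\ \ |\phi_u-\phi_v|\le\gamma_{uv}\ \text{ for all }u,v\in T\}.$$
We keep the hypotheses of Goldberg, Langer and Shtern, who do not specify which norm measures the distance between voxels.

**Assumption 1.** The set $\mathcal U$ is nonempty, and $\gamma_{uv}=\Gamma(\operatorname{dist}(u,v))$. Here $\operatorname{dist}$ is induced by a norm, and $\Gamma:[0,\infty)\to[0,1]$ is nondecreasing, subadditive, and zero exactly at $0$.

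In particular, $\gamma$ is a metric. Beamlet intensities $x$ produce a nonnegative dose $d(x)$ that is linear in $x$. Let the polyhedron $\mathcal X\subseteq\mathbb R^n_+$ encode the dose limits for healthy organs, and let $\mu>1$ be the homogeneity parameter. The robust problem is
$$
\begin{aligned}
\max_{x\in\mathcal X,\ \underline d}\quad&\underline d\\
\text{subject to}\quad&\phi_vd_v(x)\ge\underline d,&&v\in T,\ \phi\in\mathcal U,\\
&\phi_vd_v(x)\le\mu\phi_ud_u(x),&&u,v\in T,\ \phi\in\mathcal U.
\end{aligned}\tag{1}
$$

### 2.2 The Homogeneity Cone

Let $\underline\phi_v$ and $\bar\phi_v$ be the minimum and maximum of $\phi_v$ over $\mathcal U$. Explicit formulas appear in Goldberg, Langer and Shtern (2025, Proposition 4). The first family in (1) reduces to the $N$ inequalities $\underline\phi_vd_v(x)\ge\underline d$. The second says that the tumor dose lies in
$$\mathcal H=\{d\in\mathbb R^T_+:\ \phi_vd_v\le\mu\phi_ud_u\ \text{ for all }u,v\in T,\ \phi\in\mathcal U\}.$$

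A *formulation* of $\mathcal H$ is a linear system in $d$ and auxiliary variables whose projection onto $d$ is $\mathcal H$. Its *size* is the number of inequalities other than $d\ge0$. Substituting a formulation into (1) preserves the feasible plans, and hence the optimal ones, for every dose map and every $\mathcal X$.

We first observe that one of the two known families of pairwise inequalities is enough.

**Proposition 2.** Suppose that Assumption 1 holds, and let $\kappa_{uv}=\min\{\underline\phi_u+\gamma_{uv},\bar\phi_v\}$. A vector $d\ge0$ belongs to $\mathcal H$ if and only if
$$\kappa_{uv}d_v\le\mu\underline\phi_ud_u\qquad\text{for all distinct }u,v\in T.\tag{2}$$

*Proof.* The bounds $|\phi_u-\phi_v|\le\gamma_{uv}$ are preserved by coordinatewise infima and suprema, so $\underline\phi,\bar\phi\in\mathcal U$. For fixed $u$, the vector $(\kappa_{uv})_{v\in T}$ also satisfies these bounds and lies between $\underline\phi$ and $\bar\phi$. It therefore belongs to $\mathcal U$. Since $\kappa_{uu}=\underline\phi_u$, condition (2) is necessary.

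Conversely, assume (2), and take $\phi\in\mathcal U$ and $u\ne v$. If $\underline\phi_u>0$, put $r=\phi_u/\underline\phi_u\ge1$. Then $\phi_v\le\min\{\phi_u+\gamma_{uv},\bar\phi_v\}\le r\kappa_{uv}$, which gives $\phi_vd_v\le\mu\phi_ud_u$. If $\underline\phi_u=0$, then (2) and $\gamma_{uv}>0$ force $\bar\phi_vd_v=0$, and the same inequality follows. ∎

## 3 Compact Reformulations

All formulations in this section have two variables per inequality and no equations. Their number of nonzero coefficients is therefore proportional to their size.

### 3.1 Digital Distances and Bounded Range

For $C\subseteq T$, $u\in T$ and $\theta\ge0$, the *request* $(u,C,\theta)$ is the condition
$$\min\{\theta,\bar\phi_v\}\,d_v\le\mu\underline\phi_ud_u\qquad\text{for all }v\in C.$$
Requests on the same set can share their auxiliary variables.

**Lemma 3.** Any $k$ requests on a common set $C$ can be expressed exactly with $2|C|$ auxiliary variables and at most $4|C|+2k$ inequalities.

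*Proof.* List $C$ as $v_1,\dots,v_m$ in nondecreasing order of $\bar\phi$. Whenever the indices exist, impose
$$p_i\ge\bar\phi_{v_i}d_{v_i},\qquad p_i\ge p_{i-1},\qquad s_i\ge d_{v_i},\qquad s_i\ge s_{i+1}.\tag{3}$$
For a request $(u,C,\theta)$, let $i$ be the number of $v\in C$ with $\bar\phi_v\le\theta$, and impose
$$p_i\le\mu\underline\phi_ud_u\quad(\text{if }i>0),\qquad \theta s_{i+1}\le\mu\underline\phi_ud_u\quad(\text{if }i<m).\tag{4}$$
These inequalities imply the request. If all the requests hold, then $p_i=\max_{j\le i}\bar\phi_{v_j}d_{v_j}$ and $s_i=\max_{j\ge i}d_{v_j}$ satisfy (3) and (4). ∎

Call the distance *digital* if $\operatorname{dist}(u,v)=\max_{f\in\mathcal F}|f^\top(u-v)|$ for a fixed finite set $\mathcal F\subset\mathbb Z^3$. For the chessboard distance, $\mathcal F$ consists of the three unit vectors. For the city-block distance, it consists of the four vectors $(1,\pm1,\pm1)$.

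Each $f\in\mathcal F$ cuts the tumor into $L_f\le\|f\|_1L$ nonempty layers $T_{f,q}=\{v\in T:f^\top v=q\}$. The *layered formulation* applies Lemma 3 to the requests
$$\bigl(u,\ T_{f,q},\ \underline\phi_u+\Gamma(|f^\top u-q|)\bigr),\qquad u\in T,\quad f\in\mathcal F,\quad q\ne f^\top u.\tag{5}$$

**Theorem 4.** Suppose that Assumption 1 holds.

(i) For a digital distance, the layered formulation is a formulation of $\mathcal H$. It has $2|\mathcal F|N$ auxiliary variables and size at most
$$2N\sum_{f\in\mathcal F}(L_f+1)=O(NL),$$
which is $O(N^{4/3})$ for a solid tumor.

(ii) Let $\rho\ge1$, and suppose that $\gamma_{uv}$ takes a single value on the pairs with $\|u-v\|_\infty\ge\rho$. Then $\mathcal H$ has a formulation of size $O(N(\rho^3+\log L))$. For a digital distance, size $O(N(\rho+\log L))$ suffices.

*Proof.* Part (i): For $v\in T_{f,q}$ we have $|f^\top u-q|\le\operatorname{dist}(u,v)$. Since $\Gamma$ is nondecreasing, (2) implies every request in (5). Conversely, given $u\ne v$, choose $f$ attaining their distance and set $q=f^\top v$. This request contains inequality (2) for $(u,v)$. Each $f$ contributes at most $4N$ inequalities (3) and $2N(L_f-1)$ inequalities (4).

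Part (ii): Let $\gamma_\infty$ be the common value. A *dyadic slab* consists of the voxels of $T$ with a specified coordinate in a specified dyadic interval. These slabs have total cardinality $O(N\log L)$. For each $u$, the set $\{v\in T:\|u-v\|_\infty\ge\rho\}$ is a union of $O(\log L)$ slabs. Requests on these slabs with $\theta=\underline\phi_u+\gamma_\infty$ express (2) for all distant pairs.

The remaining $O(N\rho^3)$ inequalities can be written individually. For a digital distance, they are also implied by the $O(N\rho)$ requests (5) with $|f^\top u-q|<\|f\|_1\rho$. ∎

For example, a cube with $L=32$ has $32{,}768$ voxels, close to the $32{,}367$ of the brain instance mentioned above. With the chessboard distance, part (i) replaces $2{,}147{,}418{,}112$ inequalities by at most $6{,}488{,}064$, for every $\Gamma$. The function fitted to that instance is constant beyond distance ten, so part (ii) applies to it as well.

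### 3.2 Euclidean Distance

Euclidean distance is not a maximum of finitely many linear forms, so we replace the layers by a network. Write $k(u,v)=\|u-v\|_2^2$, an integer in $[0,3L^2)$.

**Lemma 5.** There is an acyclic digraph with $O(L^{11/2})$ arcs, a source for each $v\in[L]^3$, and a sink $(u,k)$ for each $u\in[L]^3$ and integer $0\le k<3L^2$, with the following property. Source $v$ reaches $(u,k)$ if $k=k(u,v)$, and only if $k\le k(u,v)$.

*Proof.* We first build a weighted network for one coordinate. Let $K=\lceil\sqrt{L+1}\rceil$. Write an input $z\in[L]$ and an output $i\in[L]$ in base $K$ as $z=Kz_1+z_0$ and $i=Ki_1+i_0$. There are two middle layers, the second marked by a prime. Each is indexed by triples $(\sigma,e,j)$ with $|\sigma|<K$, $e\in\{0,1\}$ and $0\le j<K$. The arcs are as follows, where $g$ ranges over all digits.

| Arc | Weight |
|---|---|
| $z\to(z_1-g,\ g\bmod2,\ z_0)$ | $z^2-K^2g^2-2Kz_0g$ |
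| $(\sigma,e,z_0)\to(\sigma,e,i_0)'$ | $-2z_0i_0$ |
| $(\sigma,\ i_1\bmod2,\ i_0)'\to i$ | $i^2-K^2(i_1^2+2\sigma i_1)-2K(\sigma+i_1)i_0$ |

There are $O(K^3)=O(L^{3/2})$ arcs. A path from $z$ to $i$ is determined by $g$, and $\Delta=i_1-g$ is even. Substituting $\sigma=z_1-g$ shows that its weight is
$$(z-i)^2-K^2\Delta^2-2K\Delta(i_0-z_0).$$
This equals $(z-i)^2$ when $g=i_1$. Otherwise it is smaller, because $|\Delta|\ge2$ and $|i_0-z_0|<K$.

Apply this network to the three coordinates in succession. The result has $O(L^{7/2})$ arcs, and its heaviest path from $v$ to $u$ has weight $k(u,v)$. All partial path weights are integers of magnitude $O(L^2)$. Replace each node by one copy for each integer in this range, and let an arc of weight $h$ lead from copy $k$ to copy $k+h$. Take copy $0$ of input $v$ as its source, and copy $k$ of output $u$ as the sink $(u,k)$. ∎

The network does not account for the truncation at $\bar\phi_v$ in (2). We deal with this by grouping voxels with similar $\bar\phi_v$ and showing that few pairs remain unresolved.

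**Theorem 6.** Suppose that Assumption 1 holds with Euclidean distance. Then $\mathcal H$ has a formulation of size $O(L^{59/10})$, which is $O(N^{59/30})$ for a solid tumor.

*Proof.* Put $B=\lceil L^{2/5}\rceil\le L$. Sort $T$ by $\bar\phi$ and cut it into at most $B$ consecutive groups $T_j$, each of size $O(L^3/B)$.

For each $j$, attach variables $y^j$ and $z^j$ to every node of the digraph of Lemma 5, and require both to be nondecreasing along arcs. At the source of each $v\in T_j$, require $y^j_v\ge d_v$ and $z^j_v\ge\bar\phi_vd_v$. For $u\in T$ and $0\le k<3L^2$, put $\theta=\underline\phi_u+\Gamma(\sqrt k)$ and use the first rule that applies:

- If $\theta\le\min_{T_j}\bar\phi$, impose $\theta y^j_{(u,k)}\le\mu\underline\phi_ud_u$.
- If $\theta\ge\max_{T_j}\bar\phi$, impose $z^j_{(u,k)}\le\mu\underline\phi_ud_u$.
- Otherwise call $k$ *critical* for $(u,j)$, and write (2) explicitly for all $v\in T_j\setminus\{u\}$ with $k(u,v)=k$.

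Since $v$ reaches $(u,k(u,v))$, this system implies (2). Conversely, let $d\in\mathcal H$. At each node, set $y^j$ and $z^j$ to the maxima of $d_v$ and $\bar\phi_vd_v$ over the $v\in T_j$ that reach it, or to zero if there are none. Any $v$ reaching $(u,k)$ has $\min\{\theta,\bar\phi_v\}\le\kappa_{uv}$, and (2) holds trivially for $u=v$. Hence the system is satisfied.

Let $X_u$ be the set of $v$ for which (2) is written explicitly. The size is $O(BL^{11/2})+\sum_u|X_u|$, and it remains to bound the sum.

The critical values for $(u,j)$ form an interval, of $w_{uj}$ integers, say. For fixed $u$ these intervals are disjoint, so $\sum_jw_{uj}\le3L^2$. Take $u,u'$ at distance $r\ge1$ on a line parallel to the third axis. The difference $k(u,v)-k(u',v)$ is an affine function of $v_3$ with slope $\pm2r$. Thus $v_3$ takes at most $1+(w_{uj}+w_{u'j})/(2r)$ values on $T_j\cap X_u\cap X_{u'}$.

For each such value, $(v_1,v_2)$ lies in an annulus of radius $O(L)$ and area at most $\pi\min\{w_{uj},w_{u'j}\}$. This annulus contains $O(L+\min\{w_{uj},w_{u'j}\})$ lattice points. Since $r\le L$,
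$$|T_j\cap X_u\cap X_{u'}|=O\bigl((L+w_{uj})(L+w_{u'j})/r\bigr).$$
The left side is also $O(L^3/B)$. Take the geometric mean of the two bounds and sum over $j$. By Cauchy–Schwarz and $\sum_j(L+w_{uj})\le4L^2$,
$$|X_u\cap X_{u'}|=O\bigl(L^{7/2}/\sqrt{Br}\bigr).$$

Summing over all pairs on one line, including $u=u'$, gives $O(L^5B^{-1/2})$. A second use of Cauchy–Schwarz shows that, on this line,
$$\sum_u|X_u|\le\Bigl(L^3\sum_{u,u'}|X_u\cap X_{u'}|\Bigr)^{1/2}=O(L^4B^{-1/4}).$$
There are $L^2$ lines, so the size is $O(BL^{11/2}+L^6B^{-1/4})=O(L^{59/10})$. ∎

## 4 Limits on Compactness

We now show that the factor $L$ in Theorem 4(i) is essentially necessary. Here formulations may have arbitrary real coefficients, dense rows, and any number of equations and auxiliary variables.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use a standard consequence of Farkas' lemma (Yannakakis, 1991). If a polyhedron is the projection of a system with $r$ inequalities, then every matrix of slacks of valid inequalities at points of the polyhedron has nonnegative rank at most $r+1$.

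Let $\ell=\lfloor L/2\rfloor$. For $H\subseteq[L]$ and $M\ge1$, define a matrix $S_{H,M}$ as follows. Its rows are the triples $(i,u,v)\in[M]\times[L]\times[L]$ with $u\le\ell<v$ and $v-u\in H$. Its columns are the vectors $\xi\in\{0,1\}^{[M]\times[L]}$ satisfying $\xi_{iv}\le\xi_{iu}$ for every row. Its entries are $\xi_{iu}-\xi_{iv}$.

**Proposition 7.** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all sufficiently large $L$, some $H\subseteq[L]$ has the following property. For every $M\ge1$, the nonnegative rank of $S_{H,M}$ is at least $c_\varepsilon ML^{2-\varepsilon}$.

Appendix A contains the proof. The next theorem realizes this matrix inside the planning problem.

**Theorem 8.** Fix a norm, $\mu>1$ and $\varepsilon\in(0,1)$. Let $T=[L]\times[L_2]\times[L_3]$, with $L_2,L_3\le L$ and $L$ sufficiently large. There are $\hat\phi$, $\delta$ and $\Gamma$ satisfying Assumption 1 for which every formulation of $\mathcal H$ has size at least $\tfrac12c_\varepsilon NL^{1-\varepsilon}$. In particular, for cubes and any digital distance, the worst-case minimum size is $N^{4/3-o(1)}$.

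*Proof.* Scale the norm so that the first unit vector has length one. Number the $M=L_2L_3$ lines of $T$ parallel to the first axis, and take $H$ from Proposition 7. We choose, in this order, a small $\delta>0$, distinct numbers $a_1,\dots,a_M\in[\frac12,\frac12+\delta]$, and a small $\sigma\in(0,\delta/L]$.

Let $g(r)=r$ for $r\in H$, and $g(r)=r-\frac12$ otherwise. Set $\Gamma(0)=0$ and
$$\Gamma(t)=2\delta+\sigma g(\min\{\lceil t\rceil,L\})\quad(t>0),\qquad\hat\phi_v=a_i+\sigma v_1\quad(v\text{ on line }i).$$
The function $\Gamma$ is nondecreasing. Its positive values lie in $[2\delta,3\delta]$, so it is subadditive. Since $|\hat\phi_u-\hat\phi_v|\le2\delta$, both vectors $\hat\phi\pm\delta$ lie in $\mathcal U$. Hence $\underline\phi=\hat\phi-\delta$ and $\bar\phi=\hat\phi+\delta$.

Call $v$ *left* if $v_1\le\ell$, and *right* otherwise. Put $\lambda_i=\sqrt{a_i+\delta}$, and on line $i$ define
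$$d^0_v=\frac{\lambda_i}{\mu\underline\phi_v}\quad(v\text{ left}),\qquad d^0_v=\frac{\lambda_i}{\bar\phi_v}\quad(v\text{ right}).$$
We examine the ratio $\kappa_{uv}d^0_v/(\mu\underline\phi_ud^0_u)$ of the two sides of (2).

- Unless $u$ is left and $v$ is right, the ratio tends to $1/\mu$ or $1/\mu^2$ as $\delta\to0$, uniformly in the other choices. Fix $\delta$ so that all these ratios are below one.
- If $u$ is left on line $i$ and $v$ is right on line $j\ne i$, the ratio tends to $\min\{\lambda_i^2,\lambda_j^2\}/(\lambda_i\lambda_j)<1$ as $\sigma\to0$. Fix $\sigma$ so that all these ratios are below one.
- If $u$ is left and $v$ is right on the same line, put $r=v_1-u_1$. Then $\underline\phi_u+\gamma_{uv}=\bar\phi_v+\sigma(g(r)-r)$. The ratio is one if $r\in H$, and smaller otherwise.

Thus $d^0\in\mathcal H$, and its tight inequalities correspond exactly to the rows of $S_{H,M}$. View a column $\xi$ as a vector indexed by $T$. For a small $t>0$, the vector with coordinates $d^0_v(1+t\xi_v)$ lies in $\mathcal H$ for every column $\xi$. Its slack in row $(i,u,v)$ is $t\lambda_i(\xi_{iu}-\xi_{iv})$.

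A formulation of size $r$ has $r+N$ inequalities in all, so $r+N+1\ge c_\varepsilon ML^{2-\varepsilon}=c_\varepsilon NL^{1-\varepsilon}$. This gives the bound for large $L$. The last assertion follows by combining it with Theorem 4(i). ∎

When $d(x)=x$ and $\mathcal X=\mathbb R^T_+$, the feasible region of (1) projects onto $\mathcal H$, so the bound applies to that region too. The case $L_2=L_3=1$ gives order $N^{2-\varepsilon}$. Some dependence on the shape of the tumor is therefore unavoidable in Theorems 4(i) and 6.

## 5 Conclusions and Future Work

For digital distances and solid tumors, spatial robustness multiplies the number of homogeneity constraints of the nominal model by $O(N^{1/3})$, where the previous factor was of order $N$. No smaller exponent is possible under Assumption 1. When the spatial bound has fixed range, a logarithmic factor suffices.

For Euclidean distance we have only placed the optimal exponent between $4/3$ and $59/30$. The functions $\Gamma$ in Theorem 8 are not concave, and concave functions may admit smaller formulations. Our results concern size, and the effect of the layered formulation on solution times for clinical data remains to be measured.

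## Appendix A: Proof of Proposition 7

Section A.1 constructs a function $s$ on a fixed finite set and a cone $\mathcal K$ that does not contain it. Section A.2 supplies translation-invariant sets with which $s$ can be encoded in $S_{H,M}$. Sections A.3 and A.4 show that a small nonnegative factorization would bring $s$ arbitrarily close to $\mathcal K$.

### A.1 A Finite Obstruction

Let $R$ and $w$ be positive integers and $\Lambda$ a finite set. Let $\mathcal A$ and $\mathcal B$ be nonempty families of subsets of $\Lambda$ of size at most $w$, such that every member of $\mathcal A$ meets every member of $\mathcal B$. For disjoint $Y,Z\subseteq\Lambda$, put
$$s(Y,Z)=1-\mathbf 1\{Y\text{ contains a member of }\mathcal A\}-\mathbf 1\{Z\text{ contains a member of }\mathcal B\}\in\{0,1\}.$$

Let $\mathcal I$ be the set of disjoint pairs $(Y,Z)$ with $|Y|,|Z|\le w$. A *test* is a function $\tau(Z)=\mathbf 1\{P\subseteq Z,\ Q\cap Z=\emptyset\}$, where $P$ and $Q$ are disjoint and $|Q|\le Rw$. Let $\mathcal K\subseteq\mathbb R^{\mathcal I}$ be the convex cone generated by all functions
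$$\mathbf 1\{Y=Y_0\}\,\tau(Z)\qquad\text{and}\qquad\mathbf 1\{Z=Z_0\}\,\tau(Y).$$

**Lemma 9.** For every $R$, one can choose $w,\Lambda,\mathcal A,\mathcal B$ so that the restriction of $s$ to $\mathcal I$ is not in $\mathcal K$.

The construction uses bipartite graphs with an extension property, as in Gál (2001). The final interpolation step is in the spirit of Bernstein's theorem on separately analytic functions.

*Proof.* **Construction.** Orient a complete bipartite graph with sides $I,J$ of size $k$ so that, for any set of at most $3R$ vertices on one side, some vertex on the other side has no arc into that set. A random orientation works for large $k$, since it fails with probability at most $2k^{3R}(1-8^{-R})^k$.

Choose $a\ge72$ so large that $\theta(2^a-1)>a$, where $K=a^4$ and $\theta=1/(1000kK)$. Put $B=2e^{9KRk}$, and choose an integer $n$ with $2B\,2^{-n}\le1/4$. Finally, let $c\ge2K$ be a large integer, and put $b=kc$ and $w=3b$. In this proof, $o(1)$ refers to $c\to\infty$.

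Give each vertex $b$ *cells* of $c$ points each, with all cells disjoint. Let $\Lambda_I$ and $\Lambda_J$ be the points belonging to the two sides, and let $\Lambda$ be their union. A *certificate* for vertex $i$ consists of one point from each cell of $i$, together with one whole cell of $j$ for each arc $i\to j$. Its size lies between $b$ and $2b$.

Let $\mathcal A$ consist of the certificates for vertices in $J$, and $\mathcal B$ of those for vertices in $I$. If $i\to j$, every certificate for $i$ meets every certificate for $j$. So these families satisfy our requirements.

Suppose that $s=s_1+s_2$ on $\mathcal I$, where $s_1$ and $s_2$ are nonnegative combinations of generators of the first and second kind. Call a set *light* if its size is at most $b/K$. Then $s(Y,Z)=1$ whenever both sets are light.

Fix a light $Y\subseteq\Lambda_J$. Among the tests with positive coefficient in $s_1(Y,\cdot)$, retain those for which $P$ is a light subset of $\Lambda_I$. Let $f_Y(Z)$ be their weighted sum, defined for all $Z\subseteq\Lambda_I$. Then
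$$f_Y(Z)=s_1(Y,Z)\ \text{ if }Z\text{ is light},\qquad f_Y(Z)\le1\ \text{ if }|Z|\le w,\qquad f_Y(Z)\le2^{|Z|}\ \text{ always}.\tag{6}$$
For the last bound, evaluation at $Z=P$ shows that the tests with a given $P$ have total coefficient at most one.

**In every retained test, $Q$ contains a whole cell of $\Lambda_I$.** Suppose not. Since $|Q\cup Y|<(3R+1)b$, at most $3R$ vertices of $J$ have all their cells met by $Q\cup Y$. Choose $i\in I$ with no arc into these vertices. Then $i$ has a certificate $C$ disjoint from $Q\cup Y$. The pair $(Y,P\cup C)$ lies in $\mathcal I$. There $s$ vanishes while the test equals one, a contradiction.

**A polynomial with a prescribed zero.** For $x\in[1,K]$, draw $Z\subseteq\Lambda_I$ as follows. Activate each cell with probability $\theta/x$, and select each point of an active cell with probability $x/c$, all independently. Put $G_Y(x)=\mathbb E_xf_Y(Z)$.

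The probability that a test equals one is a product over cells. A cell containing $j$ points of $P$ and $l$ points of $Q$ contributes
$$\theta c^{-j}x^{j-1}(1-x/c)^l\quad(j\ge1),\qquad\qquad1-\frac\theta c\sum_{t=0}^{l-1}(1-x/c)^t\quad(j=0).\tag{7}$$
Hence $G_Y$ is a polynomial. Every retained test includes the factor with $j=0$ and $l=c$. This factor is positive at $0$. At $-a$ it equals
$$1-\frac\theta a\bigl((1+a/c)^c-1\bigr)\le1-\frac\theta a(2^a-1)<0.$$
So $G_Y(x^*)=0$ for some $x^*\in(-a,0)$ that does not depend on $Y$.

**A bound on a complex disc.** At $x=K$, condition on a retained test being one. The cells remain independent. A cell with $j\ge1$ contributes at most $j+K$ points in expectation. Any other cell contributes at most $\theta$, since conditioning cannot raise its activation probability. The conditional mean of $|Z|$ is thus at most $(1+K)b/K+\theta kb\le w/2$. By Markov's inequality and (6),
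$$G_Y(K)\le2\,\mathbb E_K[f_Y(Z);\ |Z|\le w]\le2.$$

For complex $x$ with $|x|\le K$, we have $|1-x/c|\le e^{K/c}$. Also $1-K/c\ge e^{-2K/c}$. The second expression in (7) has modulus at most $e^{Kl/c}$, and its value at $K$ is at least $(1-K/c)^l$. Therefore each expression in (7) has modulus at most $e^{3Kl/c}$ times its value at $K$. Since $|Q|\le3Rkc$, it follows that $|G_Y(x)|\le B$ for $|x|\le K$.

**Interpolation.** Let $\lambda_0,\dots,\lambda_n$ be the Lagrange weights for evaluation at $x^*$ from the nodes $x_i=1+i/n$. They satisfy
$$\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\le\frac{(2n(a+2))^n}{n!}\le(6a)^n.$$
By Cauchy's estimates, $G_Y$ differs on $|x|\le a$ from its Taylor polynomial of degree $n$ by at most $B(a/K)^n$. Since $G_Y(x^*)=0$,
$$\Bigl|\sum_i\lambda_iG_Y(x_i)\Bigr|\le2B(6a)^n(a/K)^n.\tag{8}$$
For $x\in[1,2]$, sets that are not light contribute $o(1)$ to $G_Y(x)$, uniformly in $Y$. Indeed, by (6) their contribution is at most
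$$2^{-b/K}\,\mathbb E_x4^{|Z|}\le2^{-b/K}\exp(e^6\theta kb)\le(e^{0.41}/2)^{b/K}.$$

Now draw $Z$ with parameter $x_i$. Independently, draw $Y\subseteq\Lambda_J$ in the same way with parameter $x_j$. For $r=1,2$, let $m_r(i,j)=\mathbb E[s_r(Y,Z);\ Y,Z\text{ light}]$. By (6) and (8),
$$\Bigl|\sum_{i,j}\lambda_i\lambda_jm_1(i,j)\Bigr|\le2B(36/a)^n+o(1)\le\tfrac14+o(1).$$
Exchanging the two sides gives the same bound for $m_2$, with the same $x^*$ and the same weights. But $m_1(i,j)+m_2(i,j)=1-o(1)$, so the two sums add up to $1+o(1)$. This is a contradiction for large $c$. ∎

### A.2 Translation-Invariant Sets

Given $\varepsilon$, put $t=\lceil35/\varepsilon\rceil$ and $R=200(6+2t)$. Fix $w,\Lambda,\mathcal A,\mathcal B$ from Lemma 9, and let $m=tw$. For a large prime $p$, put
$$q=p^{10},\qquad G=\mathbb F_q^m,\qquad\Sigma=\mathbb F_q\times\mathbb F_q^4,\qquad\beta=q^{-3}.$$
From now on, $o(1)$ refers to $p\to\infty$, and all implied bounds depend only on $\varepsilon$.

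Identify $G$ with the polynomials over $\mathbb F_q$ of degree less than $m$, and fix an irreducible polynomial of degree $m$. Let $h=p^9$. For $y\in\mathbb F_q$, let $\psi_y(v)\in\mathbb F_q^4$ list the values at $y$ of $v,v^h,v^{h^2},v^{h^3}$, each first reduced modulo that polynomial. Since $h$ is a power of the characteristic, $\psi_y$ is additive, as observed by Cheraghchi (2010). We use two published results.

- Guruswami, Umans and Vadhan (2009, Theorem 3.3): if $A\subseteq G$ and $|A|\le h^4$, then the pairs $(y,\psi_y(v))$ with $y\in\mathbb F_q$ and $v\in A$ take at least $\bigl(q-4(m-1)(h-1)\bigr)|A|$ distinct values.
- Weil (1948): for $p>4$, the average of any nontrivial additive character of $\mathbb F_q^4$ over the curve $C=\{(x,x^2,x^3,x^4):x\in\mathbb F_q\}$ has modulus at most $3q^{-1/2}$.

**Lemma 10.** There are sets $\Sigma'_u,\Sigma_v\subseteq\Sigma$ of density $\beta$, for $u,v\in G$, and a set $H_0\subseteq G$ with $|H_0|\ge|G|/2$, such that:

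(i) $\Sigma'_u\cap\Sigma_v=\emptyset$ whenever $v-u\in H_0$.

(ii) Put $\chi_v=\beta^{-1}\mathbf 1_{\Sigma_v}-1$. For every $A\subseteq G$ with $|A|\ge q^{9w}$ and every $1\le k\le w$,
$$\mathbb E_{\omega\in\Sigma^k}\Bigl|\mathbb E_{v\in A}\prod_{l=1}^k\chi_v(\omega_l)\Bigr|=O(p^{-k/10}).$$
The same estimate holds for the sets $\Sigma'_u$.

*Proof.* Part (i): For shifts $\sigma_y\in\mathbb F_q^4$, define
$$\Sigma_v=\{(y,z):\psi_y(v)-z\in C\},\qquad\Sigma'_u=\{(y,z):\psi_y(u)+\sigma_y-z\in C\}.$$
Let $H_0$ consist of the $g$ with $\psi_y(g)-\sigma_y\notin C-C$ for all $y$. Additivity gives (i). For uniformly random shifts, a given $g$ is excluded with probability at most $q\cdot q^2/q^4$. Some choice of shifts therefore has $|H_0|\ge|G|/2$.

Part (ii): The shifts merely permute $\Sigma$, so it suffices to treat the sets $\Sigma_v$. If $|A'|=h^4=p^{36}$ and $W\subseteq\Sigma$, the expansion bound gives
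$$\Pr_{y\in\mathbb F_q,\ v\in A'}[(y,\psi_y(v))\in W]\le\frac{|W|}{qp^{36}}+\frac{4m}{p}.$$
Averaging over subsets extends this to all $|A'|\ge p^{36}$. Take for $W$ the pairs $(y,z)$ such that $\psi_y$ maps more than $p^{-35}|A'|$ elements of $A'$ to $z$. Then $|W|\le qp^{35}$, so the probability is at most $(4m+1)/p$.

Draw $v\in A$ and $y_1,\dots,y_k$ uniformly and independently. Put $A_0=A$ and $A_l=\{v'\in A_{l-1}:\psi_{y_l}(v')=\psi_{y_l}(v)\}$. Call step $l$ *bad* if $|A_{l-1}|\ge p^{36}$ and $|A_l|>p^{-35}|A_{l-1}|$. Given the earlier pairs $(y_j,\psi_{y_j}(v))$, the element $v$ is uniform in $A_{l-1}$. Each step is therefore bad with conditional probability $O(1/p)$, and more than $k/10$ steps are bad with probability $O(p^{-k/10})$.

If at most $k/10$ steps are bad, then $|A_k|\le\max\{p^{36},p^{-31.5k}|A|\}=p^{-31.5k}|A|$. For each $y=(y_1,\dots,y_k)$, we can thus split the probability mass function of $(\psi_{y_l}(v))_{l\le k}$ into nonnegative parts $P_y+P'_y$ with
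$$\|P_y\|_\infty\le p^{-31.5k},\qquad\mathbb E_y\|P'_y\|_1=O(p^{-k/10}).$$

Write $\omega_l=(y_l,z_l)$. As a function of $z$, the inner expectation in (ii) is the convolution of $P_y+P'_y$ with the $k$-fold tensor power of $\beta^{-1}\mathbf 1_{-C}-1$. The function $\beta^{-1}\mathbf 1_{-C}-1$ has mean absolute value at most $2$, so $P'_y$ contributes at most $2^k\|P'_y\|_1$ on average over $z$. By Weil's bound, its normalized Fourier coefficients have modulus at most $3p^{-5}$. By Cauchy–Schwarz and Parseval, $P_y$ contributes at most
$$(3p^{-5})^k\,q^{2k}\,\|P_y\|_2\le3^kp^{(-5+20-15.75)k}=O(p^{-k/10}).\qquad∎$$

### A.3 Rectangles Are Close to the Cone

Let $E=\{(u,v)\in G^2:v-u\in H_0\}$. For $e=(u,v)\in E$ and $(Y,Z)\in\mathcal I$, let $\nu^e_{Y,Z}$ be the product distribution on $\Sigma^\Lambda$ whose coordinates are uniform in $\Sigma'_u$ on $Y$, uniform in $\Sigma_v$ on $Z$, and uniform in $\Sigma$ elsewhere. We write $\nu$ for the uniform measure on any power of $\Sigma$.

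Let $\Delta(\Phi)$ be the $\ell_1$ distance from $\Phi\in\mathbb R^{\mathcal I}$ to $\mathcal K$. Since $\mathcal K$ is a convex cone, $\Delta$ is subadditive and positively homogeneous.

**Lemma 11.** For $E'\subseteq E$ and $X\subseteq\Sigma^\Lambda$, the vector $\Phi(Y,Z)=\sum_{e\in E'}\nu^e_{Y,Z}(X)$ satisfies
$$\Delta(\Phi)\le o(1)\|\Phi\|_1+O(q^{32w}),$$
uniformly in $E'$ and $X$.

*Proof.* **A one-sided estimate.** Take $A\subseteq G$, $\Lambda'\subseteq\Lambda$ and $X'\subseteq\Sigma^{\Lambda'}$. For $Z\subseteq\Lambda'$ with $|Z|\le w$, put
$$\Psi_{A,X'}(Z)=\sum_{v\in A}\mathbb E_{\omega\sim\nu}\Bigl[\mathbf 1_{X'}(\omega)\prod_{\lambda\in Z}(1+\chi_v(\omega_\lambda))\Bigr].$$
Let $\eta=p^{1/20}$. We claim that $\Psi_{A,X'}$ is within $\ell_1$ distance
$$o(1)\|\Psi_{A,X'}\|_1+O(q^{3w})\bigl(q^{9w}\nu(X')+|A|\eta^{-Rw}\bigr)\tag{9}$$
of a nonnegative combination of tests.

We use the density-restoring partition of Göös, Pitassi and Watson (2017). While the remaining part of $X'$ has measure at least $\eta^{-Rw}$, choose a maximal $F\subseteq\Lambda'$ such that some value $\omega_F=\zeta$ has probability at least $(\eta/|\Sigma|)^{|F|}$ within that part. The empty set qualifies, so $F$ exists. Remove the points of that part with $\omega_F=\zeta$ as one piece $X''$.

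Since $\nu(X'')\le|\Sigma|^{-|F|}$, we have $|F|\le Rw$. By maximality, within $X''$ any $k$ coordinates outside $F$ have joint density at most $\eta^k$ relative to the uniform distribution. The final remainder contributes at most $q^{3w}|A|\eta^{-Rw}$ to each entry of $\Psi_{A,X'}$.

For a piece $X''$, partition $A$ into classes $A_D$ according to the set $D=\{\lambda\in F:\zeta_\lambda\in\Sigma_v\}$. There are at most $2^{Rw}$ classes. Those of size less than $q^{9w}$ contribute $O(q^{12w}\nu(X''))$ in total. For any other class, $\Psi_{A_D,X''}(Z)$ equals
$$|A_D|\,\nu(X'')\,\mathbf 1\{Z\cap(F\setminus D)=\emptyset\}\,\beta^{-|Z\cap D|}\cdot\mathbb E_{\omega\in X''}\mathbb E_{v\in A_D}\prod_{\lambda\in Z\setminus F}(1+\chi_v(\omega_\lambda)).$$

Expand the product. By Lemma 10(ii), a term of degree $k\ge1$ has expectation $O(\eta^kp^{-k/10})=o(1)$. The double expectation is therefore $1+o(1)$. The expression preceding it is a nonnegative combination of tests, because
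$$\beta^{-|Z\cap D|}=\sum_{P\subseteq D}(\beta^{-1}-1)^{|P|}\,\mathbf 1\{P\subseteq Z\}.$$
Summing over classes and pieces proves (9).

**Grouping the edges.** Any $q^{32w}$ edges include $q^{16w}$ edges with distinct $u$, or $q^{16w}$ edges with distinct $v$. Remove such groups from $E'$ until fewer than $q^{32w}$ edges remain. The remaining edges contribute $O(q^{32w})$ to $\|\Phi\|_1$.

Consider a group $\mathcal G$ with distinct $v$, the other case being symmetric. Let $\Phi_{\mathcal G}$ be its contribution to $\Phi$. For fixed $Y$,
$$\Phi_{\mathcal G}(Y,\cdot)=\beta^{-|Y|}\,\mathbb E_{\omega_Y\sim\nu}\,\Psi_{A(\omega_Y),X(\omega_Y)}.$$
Here $X(\omega_Y)\subseteq\Sigma^{\Lambda\setminus Y}$ is the fiber of $X$, and $A(\omega_Y)$ consists of the $v$ with $(u,v)\in\mathcal G$ and $\omega_Y\in(\Sigma'_u)^Y$. Applying (9) for every $Y$ gives
$$\Delta(\Phi_{\mathcal G})\le o(1)\|\Phi_{\mathcal G}\|_1+O\bigl(q^{15w}\nu(X)\bigr)+O\bigl(q^{6w}|\mathcal G|\eta^{-Rw}\bigr).$$
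The second term is absorbed by the first, since $\Phi_{\mathcal G}(\emptyset,\emptyset)=q^{16w}\nu(X)$. The third terms sum to $O(1)$ over all groups, since $|E|\le q^{2m}$ and $\eta^{Rw}=q^{6w+2m}$. ∎

### A.4 Completing the Proof

Choose the largest prime $p$ with $(2p)^{10m}\le\ell$. By Bertrand's postulate, $|G|=p^{10m}=\Theta(L)$. Identify the additive group $G$ with $\mathbb F_p^{10m}$. Let $\iota(g)$ be the integer whose digits in base $2p$ are the coordinates of $g$, taken in $\{0,\dots,p-1\}$.

The integer $\iota(v)-\iota(u)$ determines all coordinate differences, since these lie strictly between $-p$ and $p$. It therefore determines $v-u$. Place a left copy of $u\in G$ at position $1+\iota(u)$ and a right copy of $v\in G$ at position $\ell+1+\iota(v)$. Set
$$H=\{\ell+\iota(v)-\iota(u):(u,v)\in E\}.$$
A left copy of $u$ and a right copy of $v$ then differ by an element of $H$ exactly when $(u,v)\in E$.

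For each $(\omega^1,\dots,\omega^M)\in(\Sigma^\Lambda)^M$, define a vector $\xi$. For index $i\in[M]$:

- the left copy of $u$ has value $0$ exactly when $\{\lambda:\omega^i_\lambda\in\Sigma'_u\}$ contains a member of $\mathcal A$;
- the right copy of $v$ has value $1$ exactly when $\{\lambda:\omega^i_\lambda\in\Sigma_v\}$ contains a member of $\mathcal B$;
- unused left positions have value $1$, and unused right positions have value $0$.

For $(u,v)\in E$ the two sets above are disjoint, and the difference of the two values is $s$ evaluated at these sets. So $\xi$ is a column of $S_{H,M}$.

Let $S$ be the resulting matrix, with rows $[M]\times E$ and columns $(\Sigma^\Lambda)^M$. It suffices to bound its nonnegative rank $r$ from below. Row $(i,e)$ depends only on $\omega^i$, and it vanishes with probability at least $\beta^w$ when $\omega^i$ is uniform.

For a nonnegative matrix $W$ of the same shape, define
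$$\Phi_W(Y,Z)=\sum_{i\in[M]}\sum_{e\in E}\mathbb E\,W\bigl((i,e),(\omega^1,\dots,\omega^M)\bigr),$$
where $\omega^i\sim\nu^e_{Y,Z}$ and the other $\omega^j$ are independent and uniform. The two sets determined by $\omega^i$ and $e$ equal $Y$ and $Z$ with probability at least $1-2|\Lambda|\beta$. Hence
$$\Phi_S=M|E|\,(s+o(1)).\tag{10}$$

Let $W$ be the indicator of a rectangle contained in the support of $S$, and suppose that its rows involve $j$ indices $i$. Fix one of these indices and condition on $\omega^i$. Each of the other $j-1$ indices supplies a row that must be nonzero on every column of the rectangle. The column set therefore has conditional probability at most $(1-\beta^w)^{j-1}$.

As a function of $\omega^i$, this conditional probability is a nonnegative combination of indicators of level sets, with total weight at most $(1-\beta^w)^{j-1}$. Apply Lemma 11 to each level set and sum over the $j$ indices. Since $j(1-\beta^w)^{j-1}\le\beta^{-w}=q^{3w}$,
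$$\Delta(\Phi_W)\le o(1)\|\Phi_W\|_1+O(q^{35w}).\tag{11}$$

A nonnegative rank-one matrix bounded by $S$ is an outer product of two vectors with entries in $[0,1]$. Taking level sets of both vectors writes it as a combination of such rectangles with total weight at most one. So it too satisfies (11). Summing over a factorization of $S$ with $r$ terms and using (10), we obtain
$$M|E|\bigl(\Delta(s)-o(1)\bigr)\le O(rq^{35w}).$$

The cone $\mathcal K$ is finitely generated, hence closed. By Lemma 9, $\Delta(s)$ is therefore a positive constant depending only on $\varepsilon$. Finally, $|E|\ge|G|^2/2$ and $q^{35w}\le|G|^\varepsilon$. Thus $r\ge c_\varepsilon ML^{2-\varepsilon}$ for all sufficiently large $L$ and all $M$. ∎
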